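# From Slices to Full Rényi Pufferfish Privacy: Dimension-Free Lifting of the Gaussian Sliced Wasserstein Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what one-dimensional projections can certify in the Pufferfish Privacy family. Zhang and Vorobeychik proved that Gaussian noise of scale $\sqrt\alpha\,\Delta_\star/\sqrt{2\epsilon}$, where $\Delta_\star$ is the largest sliced Wasserstein sensitivity, protects each projection of a release. Their guarantee does not cover the released vector. We prove that the scale $(\sqrt\alpha\,\Delta_\star+R)/\sqrt{2\epsilon}$ gives *full* $(\alpha,\epsilon)$-Rényi Pufferfish Privacy (RPP) for queries with values in a ball of radius $R$. The added term depends on neither the dimension nor $\alpha$, and neither coefficient can be lowered. More generally, we prove a *lifting theorem*: any Rényi guarantee valid in all directions becomes an RPP guarantee after a dimension-free amount of extra noise. For averages of $n$ conditionally independent bounded records, the extra variance is $O(1/n)$. Lower bounds show that the extra noise is necessary and that an average over directions cannot replace the worst direction.

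## 1 Introduction

Differential Privacy (DP) [8] hides the contribution of a single record, and Rényi DP [14] measures the leakage by a Rényi divergence. Pufferfish Privacy [12] allows general secrets, tied to the data through a family of priors. Rényi Pufferfish Privacy (RPP) [16] combines these secrets with the Rényi measure of leakage.

The general mechanisms for this family rest on optimal transport (OT). They couple the laws of the query under two secrets and add enough noise to hide the displacement [18, 16]. Such couplings are expensive to find in high dimension.

Zhang and Vorobeychik [20] therefore transport only one-dimensional projections. Their main calibration theorems [20, Thms. 4.5 and 4.6] show that the resulting Gaussian *Sliced Wasserstein Mechanism (SWM)* satisfies *Sliced RPP (SRPP)*, which aggregates the divergences of the projections. They caution that the same calibration may be unsound for RPP.

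Two obstacles remain. The adversary sees the whole vector, whose leakage SRPP does not bound. Also, the sliced sensitivity can be driven by very unlikely events, so the SWM may add far more noise than RPP needs.

**Contributions.** We address both obstacles, for all real $\alpha>1$ and in all dimensions.

1. **Lifting (Sec. 4.1).** Suppose that noise of variance $\sigma^2$ bounds the divergence of every projection by $\epsilon$. Then variance $\sigma^2+\tau^2$ bounds the full divergence by $\epsilon+R^2/\tau^2$. A second form replaces $R^2$ by a variance parameter $V$, which covers unbounded queries and is $O(1/n)$ for averages.
2. **Calibration (Secs. 4.2 and 4.3).** We upgrade the conclusion of [20, Thm. 4.6] from SRPP to RPP. For averages, the stronger guarantee needs asymptotically no more variance than the SWM, and sometimes less by a factor of order $n$.
3. **Optimality (Sec. 5).** Both coefficients of the bounded calibration are sharp, the lifting term has the right order, and all directions are needed.

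| Calibration | Noise scale times $\sqrt{2\epsilon}$ | Transport | Guarantee |
|---|---|---|---|
| [16, Cor. 3.1] | $\sqrt\alpha\,\Delta_\infty$ | in $\mathbb R^d$ | RPP |
| [20, Thm. 4.6] | $\sqrt\alpha\,\Delta_\star$ | on lines | SRPP |
| Theorem 4.2(i) | $\sqrt\alpha\,\Delta_\star+R$ | on lines | RPP |

Here $\Delta_\infty$ is the unsliced sensitivity. It can exceed $R$ while $\Delta_\star$ is arbitrarily small. All proofs are in the appendix.

### 1.1 Related Work

**Pufferfish Mechanisms.** Pierquin et al. [16] also give a distribution-aware bound, which uses an exponential moment of the transport cost. Ding et al. [6] develop such calibrations for scalar queries, and Yang et al. [19] treat Gaussian and Gaussian-mixture priors. Any scalar calibration of Gaussian noise, applied in all directions, can serve as the input to our lifting theorem. Chen and Ohrimenko [5] calibrate to a gap between means when the conditional laws are translates of each other. Chaudhuri et al. [4] study privacy against restricted adversaries, including linear ones, as a relaxation of DP.

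**Gaussian Mixtures and Conditioning Arguments.** Doss et al. [7] compare Gaussian mixtures through their projections, with constants depending on the number of components. Lee and Ma [13] give dimension-free comparisons among unsliced divergences of Gaussian mixtures. Our proof conditions on a few posterior samples and accounts for the information they reveal. This idea is adapted from pinning and correlation rounding [15, 17] and from mean-field bounds on partition functions [9, 11]. We are not aware of an earlier conversion from SRPP to RPP.

## 2 Preliminaries: RPP and Its Sliced Variants

Fix a Pufferfish scenario $(\mathcal S,\mathcal Q,\Theta)$ of secrets, protected pairs and priors, and a possibly randomized query $f$ with values in $\mathbb R^d$. A pair $(P,Q)$ is *admissible* if $P$ and $Q$ are the laws of $f(X)$ given $(s_i,\theta)$ and $(s_j,\theta)$, for some $\theta\in\Theta$ and some $(s_i,s_j)\in\mathcal Q$ with positive prior masses.

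Write $|\cdot|$ for the Euclidean norm and $\gamma_t=\mathcal N(0,tI_d)$. The *Gaussian mechanism with variance $t$* releases $f(X)+N$, with $N\sim\gamma_t$ independent. Throughout, $\alpha>1$, $\epsilon>0$, and
$$\rho=\frac{\alpha-1}{\alpha},\qquad \mathtt D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
Let $\Psi^u(z)=\langle z,u\rangle$. The full and worst-slice divergences of $(P,Q)$ are
$$\mathtt F(t)=\mathtt D_\alpha(P*\gamma_t\,\|\,Q*\gamma_t),\qquad \mathtt S(t)=\sup_{u\in\mathbb S^{d-1}}\mathtt D_\alpha\big(\Psi^u_\#(P*\gamma_t)\,\|\,\Psi^u_\#(Q*\gamma_t)\big).$$

**Definition 2.1 (RPP [16]).** The Gaussian mechanism with variance $t$ is $(\alpha,\epsilon)$-RPP if $\mathtt F(t)\le\epsilon$ for all admissible pairs.

Ave-SRPP and Joint-SRPP [20] replace the supremum in $\mathtt S$ by a mean or an exponential mean over a *slice profile* $\omega$, a probability measure on $\mathbb S^{d-1}$. Thus $\mathtt S(t)\le\epsilon$ for all admissible pairs means that either notion holds for every profile.

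**Sliced Wasserstein Mechanisms.** Let $W_\infty(P,Q)$ be the least $r$ for which some coupling of $P$ and $Q$ has displacement at most $r$ almost surely. Put
$$\Delta_\infty=\sup_{(P,Q)}W_\infty(P,Q),\qquad \Delta^u_\infty=\sup_{(P,Q)}W_\infty(\Psi^u_\#P,\Psi^u_\#Q),\qquad \Delta_\star=\sup_{u\in\mathbb S^{d-1}}\Delta_\infty^u .$$
With the whole sphere as the set of directions, [20, Lemma 4.1 and Thm. 4.6] give
$$\mathtt S(t)\le\frac{\alpha\Delta_\star^2}{2t}.\tag{1}$$

**Threat model.** The curator is trusted. The adversary knows the scenario and the mechanism, and may apply any test to the entire release.

## 3 Spread and the Sliced Certificate

This section defines the two quantities in our bounds. Let $\Lambda_P(v)=\log\int e^{\langle v,z\rangle}dP(z)$, and let $P_v$ be the tilted law $dP_v=e^{\langle v,z\rangle-\Lambda_P(v)}dP$. Write $\operatorname{Var}(\mu)$ for the trace of the covariance of $\mu$.

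**Definition 3.1 (Spread).** The *spread* of $P$ is
$$\sup_v\operatorname{Var}(P_v)=\sup_v\operatorname{tr}\nabla^2\Lambda_P(v).$$
It is infinite if $\Lambda_P$ is not finite everywhere.

A law in a ball of radius $R$ has spread at most $R^2$, and $\mathcal N(m,\Sigma)$ has spread $\operatorname{tr}\Sigma$. Spread is subadditive over independent sums, because $\Lambda$ is additive. Hence an average of $n$ independent vectors of norm at most $C$ has spread at most $C^2/n$.

**Definition 3.2 (Sliced certificate).** For $P,Q$ of finite spread and $t>0$,
$$\mathtt G(t)=\sup_{v\in\mathbb R^d}H_t(v),\qquad H_t(v)=\frac1\rho\Lambda_P(\rho v)-\Lambda_Q(v)-\frac{t|v|^2}{2\alpha}.$$

Each value $H_t(v)$ depends only on the projections along $v$. The certificate is the variational formula for Rényi divergence [1], restricted to linear test functions.

**Lemma 3.1.** *Every admissible pair of finite spread satisfies $\mathtt G(t)\le\mathtt S(t)\le\mathtt F(t)$ and $\Lambda_P(v)\le\Lambda_Q(v)+\Delta_\star|v|$.*

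The next section reverses the first chain of inequalities, at the price of extra noise.

## 4 From SRPP to RPP

### 4.1 The Lifting Theorem

**Theorem 4.1 (Lifting).** *Let $P,Q$ be probability measures on $\mathbb R^d$, and let $\alpha>1$ and $\sigma,\tau>0$.*

*(i) If each of $P,Q$ is supported in some ball of radius $R$, then*
$$\mathtt F(\sigma^2+\tau^2)\le\mathtt G(\sigma^2)+\frac{R^2}{\tau^2}.$$

*(ii) If $P$ and $Q$ have spread at most $V<\tau^2$, then*
$$\mathtt F(\sigma^2+\tau^2)\le\mathtt G(\sigma^2)+\frac{V}{\tau^2-V}.$$

Since $\mathtt G\le\mathtt S$, Theorem 4.1 converts SRPP for all profiles into RPP, however the sliced guarantee was obtained. Since $\mathtt G\le\mathtt F$, it also locates the best isotropic Gaussian calibration of each scenario.

**Corollary 4.1.** *Suppose all conditional laws have spread at most $V$, where $V>0$. Let $t_{\mathtt F}(\epsilon)$ be the infimum of the $t$ with $\mathtt F(t)\le\epsilon$ for all admissible pairs, and define $t_{\mathtt G}(\epsilon)$ likewise. For $0<\epsilon'<\epsilon$,*
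$$t_{\mathtt G}(\epsilon)\le t_{\mathtt F}(\epsilon)\le t_{\mathtt G}(\epsilon-\epsilon')+V(1+1/\epsilon').$$

Up to the slack $\epsilon'$ and the last term, no analysis of this mechanism can beat the sliced certificate, even one that uses full-dimensional OT.

### 4.2 Gaussian SWM with a Full RPP Guarantee

We now state the calibration in terms of the sensitivity used by the SWM.

**Theorem 4.2 (Calibration).** *Fix a scenario and $\alpha>1$.*

*(i) Suppose that the two laws of each admissible pair lie in a common ball of radius $R$. Then, for all $\sigma>0$,*
$$\mathtt F(\sigma^2)\le\frac{(\alpha-1)\Delta_\star^2+2\sqrt\alpha\,\Delta_\star R+R^2}{2\sigma^2}.\tag{2}$$
*In particular, the Gaussian mechanism is $(\alpha,\epsilon)$-RPP with*
$$\sigma=\frac{\sqrt\alpha\,\Delta_\star+R}{\sqrt{2\epsilon}}.$$

*(ii) If all conditional laws have spread at most $V$, it is $(\alpha,\epsilon)$-RPP with*
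$$\sigma^2=V+\frac{(\sqrt\alpha\,\Delta_\star+\sqrt{2V})^2}{2\epsilon}.$$

The center of the ball in (i) may depend on the pair. The theorem also applies to the unmodified SWM: at variance $\alpha\Delta_\star^2/(2\epsilon)$, it satisfies RPP with budget $\epsilon\,\big(1+R/(\sqrt\alpha\Delta_\star)\big)^2$.

For averages, the certificate $\mathtt G$ also removes the dependence on $\Delta_\star$.

**Corollary 4.2 (Averages).** *Let $f(X)=\frac1n\sum_{i=1}^n g(X_i)$ with $|g|\le C$, where the records are independent given the secret and the prior. Let $\delta$ be the supremum of the distance between the means of an admissible pair. Then $\delta\le\Delta_\star$, and the Gaussian mechanism is $(\alpha,\epsilon)$-RPP with*
$$\sigma^2=\frac{\alpha C^2}{n}+\frac{\big(\sqrt\alpha\,\delta+C\sqrt{2/n}\big)^2}{2\epsilon}.$$

This exceeds the SWM variance by at most $O(n^{-1/2})$, uniformly in $d$, and it can be much smaller. For example, let $g(X_i)$ be uniform on $\{\pm Ce_1\}$ under one secret and zero under the other. Then $\Delta_\star=C$, so the SWM uses variance $\alpha C^2/(2\epsilon)$ for SRPP. Corollary 4.2 gives RPP with variance $(\alpha+1/\epsilon)C^2/n$.

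### 4.3 Computational Properties

In general, both $\mathtt G$ and $\Delta_\star$ are defined by nonconcave maximizations. When the spread is small, $\mathtt G$ is easy to compute.

**Proposition 4.1.** *Let $\alpha\ge2$. Let $P,Q$ have spread at most $V$ and means at distance $\delta$, and let $t>0$ satisfy $t\ge2(\alpha-1)V$. The iterates $v_0=0$, $v_{j+1}=v_j+\frac{\alpha}{2t}\nabla H_t(v_j)$ satisfy*
$$H_t(v_j)\le\mathtt G(t)\le H_t(v_j)+(9/16)^j\,\alpha\delta^2/t .$$

For an average of i.i.d. records whose conditional laws have $m$ atoms, an iteration takes $O(md)$ operations. The condition on $t$ holds once $n\ge2(\alpha-1)C^2/t$.

## 5 Optimality

We first show that the radius term in Theorem 4.2 reflects actual leakage.

**Theorem 5.1.** *Let $d\ge2$, $0<\Delta\le R$ and $0<\eta<\Delta/(\pi R)$. There are $P,Q$ in a ball of radius $R$ with $\Delta_\star\le\Delta$ such that, for all $\alpha>1$ and $\sigma>0$,*
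$$\mathtt F(\sigma^2)\ge\frac{\alpha(\Delta-\pi R\eta)^2+R^2}{2\sigma^2}-\frac{\sqrt2R}{\sigma}-\frac1\rho\log\frac1\eta .$$
*Moreover, every coupling of $P$ and $Q$ moves mass at least $\eta$ by distance at least $R$.*

This has three consequences.

- **Sliced sensitivity alone gives no RPP bound.** Fix $\Delta$ and $\sigma$, set $\eta=\Delta/(2\pi R)$, and let $R\to\infty$. Then $\mathtt F(\sigma^2)\to\infty$.
- **Both coefficients are sharp.** Letting $\sigma\to0$ and then $\eta\to0$, the worst-case leakage is at least $(1-o(1))(\alpha\Delta^2+R^2)/(2\sigma^2)$. The bound (2) is within a factor $2$ of this. The ratio tends to $1$ as $\Delta/R\to0$, and also as $\alpha\to\infty$.
- **Full-dimensional coupling bounds can lose a factor $\alpha$.** On this pair, every coupling $(Z,Z')$ has
$$\frac1{\alpha-1}\log\mathbb E\,e^{\alpha(\alpha-1)|Z-Z'|^2/(2\sigma^2)}\ge\frac{\alpha R^2}{2\sigma^2}-\frac{\log(1/\eta)}{\alpha-1}.$$
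The left side is the Gaussian distribution-aware bound of [16, Thm. 4.5] with $q=1$. For $\sqrt\alpha\Delta\ll R$, (2) gives about $R^2/(2\sigma^2)$.

The next result applies at every noise level.

**Theorem 5.2.** *Fix $V,\tau>0$ and $\sigma^2=2\tau^2$. There is a sequence of dimensions, orders and pairs of spread at most $V$ along which*
$$\mathtt S(\sigma^2)\to0,\qquad\mathtt F(\sigma^2)\to\infty,\qquad\mathtt F(\sigma^2+\tau^2)\to\Big(\frac{\log3}4-\frac16\Big)\frac V{\tau^2}>\frac V{10\tau^2}.$$

So a lifting theorem that is uniform in $\alpha$ and $d$ must add noise. For $\tau^2\ge2V$, the additive term of Theorem 4.1(ii) is optimal up to an absolute constant.

Finally, the averaged sensitivity of [20, Thm. 4.5] cannot replace $\Delta_\star$ in (2), even after multiplication by a polynomial in $d$.

**Theorem 5.3.** *For every $d\ge2$, $R>0$ and profile $\omega$, there are $P,Q$ in a ball of radius $R$ and $\eta\in(0,1)$ such that*
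$$\int(\Delta_\infty^u)^2d\omega(u)\le R^2e^{-d/8},\qquad\mathtt F(\sigma^2)\ge\frac{\alpha R^2}{8\sigma^2}-\frac1\rho\log\frac1\eta\quad\text{for all }\alpha>1,\ \sigma>0.$$

## 6 Conclusion

A sliced Rényi guarantee that holds in every direction lifts to full RPP, at a cost set by the spread of the query and independent of the dimension and the order. This gives the Gaussian SWM a guarantee against adversaries who use the entire release.

Two questions remain. Our lower bounds do not show that the additive term is tight when $\alpha$ is fixed and $\epsilon\to0$. We also do not know how to compute the certificate efficiently outside the regime of Proposition 4.1.

## Outline of Appendix

Appendix A proves Lemma 3.1 and two auxiliary lemmas. Appendix B proves the inequality behind both main theorems. Appendices C–E prove the results of Sec. 4, and Appendix F proves those of Sec. 5.

## A Auxiliary Lemmas

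We repeatedly use the Gibbs inequality
$$\int h\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^h\,d\nu.\tag{3}$$
Define the convex function $\Lambda_P^*(m)=\sup_v\{\langle v,m\rangle-\Lambda_P(v)\}$. By (3), $\Lambda_P^*(m)\le\mathrm{KL}(\mu\|P)$ whenever $\mu$ has mean $m$.

**Proof of Lemma 3.1.** For densities $p,q$ with $q>0$, Hölder's inequality with exponents $\alpha$ and $1/\rho$ gives
$$\frac1\rho\log\int e^{\rho h}p-\log\int e^hq\le\mathtt D_\alpha(p\|q).$$
Apply this to the noisy projections along $v/|v|$, with $h(y)=|v|y$. The left side is
$$\rho^{-1}\Lambda_P(\rho v)-\Lambda_Q(v)-(1-\rho)t|v|^2/2=H_t(v).$$
As $H_t(0)=0$, this proves $\mathtt G\le\mathtt S$. Data processing gives $\mathtt S\le\mathtt F$. For the last claim, couple the projections along $v/|v|$ within distance $\Delta_\star$. ∎

**Lemma A.1 (Choice of tilt).** *Let $\Lambda_Q$ be finite and $c>0$. For $m\in\mathbb R^d$, the function $\langle v,m\rangle-\Lambda_Q(v)-c|v|^2/2$ has a unique maximizer $v(m)$, continuous in $m$. If $Q'=Q_{v(m)}$ has mean $m'$, then*
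$$\mathrm{KL}(Q'\|Q)+\frac{|m-m'|^2}{2c}=\max_v\Big\{\langle v,m\rangle-\Lambda_Q(v)-\frac c2|v|^2\Big\}.$$

*Proof.* The function is $c$-strongly concave, so $v(m)$ exists, is unique and is $1/c$-Lipschitz. Stationarity gives $m-m'=c\,v(m)$. Substitute this and $\mathrm{KL}(Q'\|Q)=\langle v(m),m'\rangle-\Lambda_Q(v(m))$. ∎

**Lemma A.2 (Quadratic moment).** *Let $\mu$ have mean $m$ and spread at most $V$. If $\lambda>0$ and $\lambda V<1$, then*
$$\log\int e^{\lambda|z-m|^2/2}d\mu(z)\le\frac{\lambda V}{2(1-\lambda V)}.$$

*Proof.* We use the standard Herbst argument for self-bounding functions [3]. Translate so that $m=0$. Put $A(y)=\Lambda_\mu(\sqrt\lambda\,y)$ and $b=\lambda V$, and let $N\sim\gamma_1$. By Fubini's theorem, the left side is $\psi(1)$, where $\psi(s)=\log\mathbb Ee^{sA(N)}$.

The function $A$ is convex, with $A(0)=0$, $\nabla A(0)=0$ and $\operatorname{tr}\nabla^2A\le b$. Hence $0\le A(y)\le b|y|^2/2$, and $\psi$ is finite near $[0,1]$. We may assume $b>0$. The heat equation gives $\mathbb EA(N)\le b/2$. Also,
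$$0\le A\big(y-\nabla A(y)/b\big)\le A(y)-|\nabla A(y)|^2/(2b),$$
so $|\nabla A|^2\le2bA$.

The Gaussian logarithmic Sobolev inequality [10] states that
$$\mathbb E[he^h]-\mathbb Ee^h\log\mathbb Ee^h\le\tfrac12\mathbb E[|\nabla h|^2e^h].$$
With $h=sA$ it gives $s\psi'-\psi\le bs^2\psi'$. Thus $(1/s-b)\psi(s)$ is nonincreasing on $(0,1]$. Its limit at $0$ is $\mathbb EA(N)$, so $(1-b)\psi(1)\le b/2$. ∎

## B The Replica Inequality

The aim is to describe an adversarial output $Y$ by about $\alpha$ samples from its posterior, and to choose a tilt of $Q$ from these samples alone. The norm of $Y$, which is typically of order $\sqrt d$, then never enters the estimate.

**Setup.** Let $P,Q$ have finite spread, and take the noise variance to be $1$. The density of $P*\gamma_1$ with respect to $\gamma_1$ is
$$L_P(y)=\int e^{\langle y,z\rangle-|z|^2/2}dP(z).$$
Fix $K>0$ and put $J=\int_{|y|\le K}L_P^\alpha L_Q^{1-\alpha}d\gamma_1$. As $K\to\infty$, $\log J$ increases to $(\alpha-1)\mathtt F(1)$, so it suffices to bound $\log J$ uniformly in $K$.

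Let $Y$ have the law $\nu$ with $\gamma_1$-density $J^{-1}L_P^\alpha L_Q^{1-\alpha}\mathbf 1_{|y|\le K}$. Then
$$\log J=\alpha\,\mathbb E\log L_P(Y)-(\alpha-1)\,\mathbb E\log L_Q(Y)-\mathrm{KL}(\nu\|\gamma_1).\tag{4}$$

Let $k=\lceil\alpha\rceil\ge2$ and $\beta=\alpha-k+1\in(0,1]$. Set $a_j=1$ for $j<k$ and $a_k=\beta$, so that $\sum_ja_j=\alpha$. Given $Y$, draw *replicas* $Z_1,\dots,Z_k$ independently from the posterior
$$d\Pi_Y(z)=e^{\langle Y,z\rangle-|z|^2/2}\,dP(z)/L_P(Y).$$
Let $\pi_j$ be the conditional law of $Z_j$ given $Z_{<j}$ only, and let $m_j$ be its mean. Let $B\sim\mathrm{Bernoulli}(\beta)$ be independent of everything else. Define
$$U=\sum_{j<k}(Z_j-m_j)+B(Z_k-m_k),\qquad\bar Z=\frac1\alpha\Big(U+\sum_ja_jm_j\Big),\qquad M_2=\mathbb E|Z_1|^2 .$$
The densities $d\Pi_y/dP$ are bounded uniformly over $|y|\le K$. Hence the $m_j$ are bounded, and all moments and entropies below are finite. Orthogonality of martingale differences gives
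$$\mathbb EU=0,\qquad\mathbb E|U|^2=\sum_ja_j\,\mathbb E\operatorname{Var}(\pi_j).\tag{5}$$
We also have the identity
$$\alpha\bar Z=\sum_ja_jZ_j+(B-\beta)(Z_k-m_k).\tag{6}$$

**Lemma B.1 (Replica inequality).** *Let $v$ be a bounded measurable function of $Z_{<k}$. Let $Q'=Q_v$ have mean $m'$, and put $\xi=\alpha\bar Z-(\alpha-1)m'$. Then*
$$\log J\le\frac{\mathbb E|\xi|^2-\alpha M_2}2+(\alpha-1)\,\mathbb E\Big[\frac12\int|z|^2dQ'+\mathrm{KL}(Q'\|Q)\Big]-\sum_ja_j\,\mathbb E\,\mathrm{KL}(\pi_j\|P).$$

*Proof.* **Step 1 (The $P$ term).** By the definition of $\Pi_Y$, for each $j$,
$$\mathbb E\log L_P(Y)=\mathbb E\langle Y,Z_j\rangle-M_2/2-\mathbb E\,\mathrm{KL}(\Pi_Y\|P).$$
The law of $Z_j$ given $(Y,Z_{<j})$ is $\Pi_Y$. Writing $\iota_j=I(Y;Z_j\mid Z_{<j})$ for the conditional mutual information, the chain rule gives
$$\mathbb E\,\mathrm{KL}(\Pi_Y\|P)=\iota_j+\mathbb E\,\mathrm{KL}(\pi_j\|P).$$
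Sum with the weights $a_j$. By (6) and the independence of $B$,
$$\alpha\,\mathbb E\log L_P(Y)=\mathbb E\langle Y,\alpha\bar Z\rangle-\frac{\alpha M_2}2-\sum_ja_j\iota_j-\sum_ja_j\,\mathbb E\,\mathrm{KL}(\pi_j\|P).$$

**Step 2 (The $Q$ term).** By (3), almost surely,
$$\log L_Q(Y)\ge\langle Y,m'\rangle-\frac12\int|z|^2dQ'-\mathrm{KL}(Q'\|Q).$$

**Step 3 (The Gaussian term).** The vector $\xi$ is a function of $T=(Z_{<k},B,BZ_k)$. Since $T$ reveals $Z_k$ independently with probability $\beta$, the chain rule gives $I(Y;T)=\sum_ja_j\iota_j$. Apply (3) to the law of $Y$ given $T$, with reference measure $\gamma_1$ and $h(y)=\langle y,\xi\rangle$. Averaging over $T$,
$$\mathbb E\langle Y,\xi\rangle\le\tfrac12\mathbb E|\xi|^2+\mathrm{KL}(\nu\|\gamma_1)+\sum_ja_j\iota_j .$$

Insert the three steps into (4). Both $\mathrm{KL}(\nu\|\gamma_1)$ and $\sum_ja_j\iota_j$ cancel. ∎

**Lemma B.2.** $\mathbb E|\bar Z|^2\le M_2$.

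*Proof.* Let $\mu_Y=\mathbb E[Z_1\mid Y]$ and $s=\mathbb E|Z_1-\mu_Y|^2$, so that $M_2=\mathbb E|\mu_Y|^2+s$. Since $m_k$ is the best mean-square predictor of $Z_k$ from $Z_{<k}$,
$$\mathbb E|Z_k-m_k|^2\le\mathbb E|Z_k-Z_1|^2=2s.$$
The two terms on the right of (6) are orthogonal, and the replicas are independent given $Y$. Therefore
$$\alpha^2\,\mathbb E|\bar Z|^2\le\alpha^2\,\mathbb E|\mu_Y|^2+\big(k-1+\beta^2+2\beta(1-\beta)\big)s .$$
The coefficient of $s$ equals $\alpha+\beta(1-\beta)$. This is at most $\alpha^2$, because $\beta\le\alpha-1$. ∎

## C Proof of Theorem 4.1

The statement is invariant under rescaling, so assume $\sigma^2+\tau^2=1$. Write $G=\mathtt G(\sigma^2)$, which we may assume finite.

**Step 1 (Choosing $Q'$).** Apply Lemma A.1 with $c=\sigma^2/\alpha$ at the point $\bar m=\alpha^{-1}\sum_ja_jm_j$, a bounded function of $Z_{<k}$. Put $w=\bar m-m'$. By the definition of $G$,
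$$\Lambda_Q(v)+c|v|^2/2\ge\rho^{-1}\Lambda_P(\rho v)-G\quad\text{for all }v.$$
So the maximum in Lemma A.1 is at most $G+\Lambda_P^*(\bar m)/\rho$. Multiplying by $\alpha-1$ and using convexity of $\Lambda_P^*$,
$$(\alpha-1)\mathrm{KL}(Q'\|Q)+\frac{\alpha(\alpha-1)|w|^2}{2\sigma^2}\le(\alpha-1)G+\sum_ja_j\Lambda_P^*(m_j).\tag{7}$$

**Step 2 (Splitting the noise).** Expanding the squares shows that
$$|\xi|^2+(\alpha-1)|m'|^2=\alpha|\bar Z|^2+\alpha(\alpha-1)|\bar Z-m'|^2 .$$
Since $\bar Z-m'=U/\alpha+w$ and $\sigma^2+\tau^2=1$, the Cauchy–Schwarz inequality gives
$$|\bar Z-m'|^2\le\frac{|U|^2}{\alpha^2\tau^2}+\frac{|w|^2}{\sigma^2}.$$
With Lemma B.2, it follows that
$$\frac{\mathbb E|\xi|^2-\alpha M_2}2+\frac{\alpha-1}2\,\mathbb E|m'|^2\le\frac{\rho\,\mathbb E|U|^2}{2\tau^2}+\frac{\alpha(\alpha-1)\,\mathbb E|w|^2}{2\sigma^2}.$$
Substitute this, (5) and (7) into Lemma B.1, using $\int|z|^2dQ'=|m'|^2+\operatorname{Var}(Q')$. The terms in $w$ cancel, leaving
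$$\log J\le(\alpha-1)G+\frac{\alpha-1}2\,\mathbb E\operatorname{Var}(Q')+\sum_ja_j\,\mathbb E\,r_j,\tag{8}$$
where
$$r_j=\frac{\rho}{2\tau^2}\operatorname{Var}(\pi_j)+\Lambda_P^*(m_j)-\mathrm{KL}(\pi_j\|P).$$

**Step 3 (Bounded supports).** Since $Q'\ll Q$ and $\pi_j\ll P$, each of these laws has variance at most $R^2$. Also $\Lambda_P^*(m_j)\le\mathrm{KL}(\pi_j\|P)$, so $r_j\le\rho R^2/(2\tau^2)$. Divide (8) by $\alpha-1=\alpha\rho$ and let $K\to\infty$:
$$\mathtt F(1)\le G+\frac{R^2}2+\frac{R^2}{2\tau^2}\le G+\frac{R^2}{\tau^2}.$$

**Step 4 (Finite spread).** Here $\operatorname{Var}(Q')\le V$, because $Q'$ is a tilt of $Q$. Put $\lambda=\rho/\tau^2$, so that $\lambda V<1$.

For any $v$, the law $P_v$ has spread at most $V$. Moreover, $\operatorname{Var}(\pi_j)$ is at most the second moment of $\pi_j$ about the mean of $P_v$. By (3) and Lemma A.2,
$$\frac\lambda2\operatorname{Var}(\pi_j)\le\mathrm{KL}(\pi_j\|P_v)+\frac{\lambda V}{2(1-\lambda V)}.$$
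Now $\mathrm{KL}(\pi_j\|P_v)=\mathrm{KL}(\pi_j\|P)-\langle v,m_j\rangle+\Lambda_P(v)$. Taking the infimum over $v$ gives
$$r_j\le\frac{\lambda V}{2(1-\lambda V)}\le\frac{\rho V}{2(\tau^2-V)}.$$
As in Step 3,
$$\mathtt F(1)\le G+\frac V2+\frac V{2(\tau^2-V)}\le G+\frac V{\tau^2-V}.\qquad∎$$

## D Proof of Theorem 4.2

**Part (i).** Rescale so that $\sigma=1$, and center the ball at the origin. Then $M_2\le R^2$, and $\int|z|^2dQ'\le R^2$ for every tilt $Q'$ of $Q$. Fix $\lambda>0$.

**Step 1 (Choosing $Q'$).** Apply Lemma A.1 with
$$\frac1c=(1+1/\lambda)(\alpha-1),\qquad\bar m=\frac1{\alpha-1}\sum_{j\ge2}a_jm_j,$$
and put $w=\bar m-m'$. Lemma 3.1 gives $\Lambda_Q(v)+c|v|^2/2\ge\Lambda_P(v)-\Delta_\star^2/(2c)$. Hence
$$\mathrm{KL}(Q'\|Q)+\frac{|w|^2}{2c}\le\frac{\Delta_\star^2}{2c}+\Lambda_P^*(\bar m)\le\frac{\Delta_\star^2}{2c}+\frac1{\alpha-1}\sum_{j\ge2}a_j\,\mathrm{KL}(\pi_j\|P).$$

**Step 2 (Bounding $\xi$).** We have $\xi=(U+m_1)+(\alpha-1)w$, and $m_1$ is deterministic. Also $|m_1|^2+\operatorname{Var}(\pi_1)=M_2$, and $\mathbb E\operatorname{Var}(\pi_j)\le M_2$ for every $j$. By (5), $\mathbb E|U+m_1|^2\le\alpha M_2$. Thus
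$$\mathbb E|\xi|^2\le(1+\lambda)\alpha M_2+\frac{\alpha-1}{c}\,\mathbb E|w|^2 .$$

**Step 3 (Optimizing).** Lemma B.1 and $\mathrm{KL}(\pi_1\|P)\ge0$ now give
$$2\log J\le\lambda\alpha R^2+(\alpha-1)R^2+(1+1/\lambda)(\alpha-1)^2\Delta_\star^2 .$$
The infimum over $\lambda$ is $(\alpha-1)\big[(\alpha-1)\Delta_\star^2+2\sqrt\alpha\,\Delta_\star R+R^2\big]$. Letting $K\to\infty$ proves (2), whose numerator is at most $(\sqrt\alpha\,\Delta_\star+R)^2$.

**Part (ii).** For $x,y>0$, Theorem 4.1(ii), Lemma 3.1 and (1) give
$$\mathtt F(x+y+V)\le\frac{\alpha\Delta_\star^2}{2x}+\frac Vy.$$
For $a,b\ge0$,
$$\inf_{x,y>0,\ x+y=s}\Big(\frac{a^2}x+\frac{b^2}y\Big)=\frac{(a+b)^2}s.\tag{9}$$
Apply (9) with $s=\sigma^2-V$. ∎

## E Proofs of the Corollaries and Proposition 4.1

**Corollary 4.1.** The lower bound follows from $\mathtt G\le\mathtt F$. For the upper bound, use Theorem 4.1(ii) with $\tau^2=V(1+1/\epsilon')$. ∎

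**Corollary 4.2.** Projecting along the difference of the means shows that $\delta\le\Delta_\star$. The spreads are at most $V=C^2/n$. Taylor's theorem for $\Lambda_P$ and Jensen's inequality for $\Lambda_Q$ give
$$H_t(v)\le\delta|v|-\frac{t-(\alpha-1)V}{2\alpha}|v|^2 .$$
Thus $\mathtt G(x+(\alpha-1)V)\le\alpha\delta^2/(2x)$ for $x>0$. Theorem 4.1(ii) with $\tau^2=y+V$ gives
$$\mathtt F(x+y+\alpha V)\le\frac{\alpha\delta^2}{2x}+\frac Vy.$$
Conclude by (9). ∎

**Proposition 4.1.** We have
$$\nabla^2H_t(v)=\rho\operatorname{Cov}(P_{\rho v})-\operatorname{Cov}(Q_v)-(t/\alpha)I.$$
The hypotheses give $\rho V\le t/(2\alpha)$ and $V\le t/\alpha$. So all eigenvalues lie in $[-2t/\alpha,-t/(2\alpha)]$, and each iteration multiplies $|\nabla H_t|$ by at most $3/4$. Initially $|\nabla H_t(0)|=\delta$. Finally, strong concavity gives $\mathtt G(t)\le H_t(v)+(\alpha/t)|\nabla H_t(v)|^2$ for every $v$. ∎

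## F Proofs of the Lower Bounds

**Lemma F.1.** *Let $g:[0,1]\to\mathbb R$ be continuous, with modulus of continuity $w_g$. Let $\mu$ be the law of $g(T)$ for uniform $T$. For $a\in\mathbb R$ and $\eta\in(0,1)$,*
$$W_\infty\big((1-\eta)\mu+\eta\delta_a,\ \mu\big)\le\operatorname{dist}\big(a,g([0,1])\big)+w_g(\eta).$$

*Proof.* Choose an interval $A\subset[0,1]$ of length $\eta$ containing a minimizer of $|g-a|$. For $t\notin A$, let $h(t)$ be the length of $[0,t]\setminus A$ divided by $1-\eta$. Then $|h(t)-t|\le\eta$, and $h(T)$ is uniform given $T\notin A$. Pair $g(T)$ with $a$ when $T\in A$, and with $g(h(T))$ otherwise. ∎

**Proof of Theorem 5.1.** It suffices to take $d=2$. Appending zero coordinates changes neither $\mathtt F$ nor $\Delta_\star$.

Let $Q$ be uniform on the half circle $\{|z|=R,\ z_1\le0\}$. Put $a=\Delta-\pi R\eta>0$ and $P=(1-\eta)Q+\eta\delta_{ae_1}$. The atom is at distance at least $R$ from the half circle, which proves the claim about couplings.

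**Step 1 (Sensitivity).** Parametrize the half circle by $[0,1]$ at constant speed. Each projection of this curve is $\pi R$-Lipschitz. It vanishes somewhere, because the endpoints are antipodal. Lemma F.1 gives $\Delta_\star\le a+\pi R\eta=\Delta$.

**Step 2 (Divergence).** Let $p,q$ be the output densities, and let $\varphi_m$ be the density of $\mathcal N(m,\sigma^2I_2)$. Write $y=\alpha ae_1+\zeta$. On the half circle, $\langle y,z\rangle\le R|\zeta|$. Therefore
$$p(y)\ge\eta\,\varphi_{ae_1}(y),\qquad q(y)\le\varphi_0(y)\,e^{(R|\zeta|-R^2/2)/\sigma^2}.$$
Since $\varphi_{ae_1}^\alpha\varphi_0^{1-\alpha}=e^{\alpha(\alpha-1)a^2/(2\sigma^2)}\varphi_{\alpha ae_1}$,
$$\int p^\alpha q^{1-\alpha}\ge\eta^\alpha\,e^{(\alpha-1)(\alpha a^2+R^2)/(2\sigma^2)}\;\mathbb E_{\zeta\sim\mathcal N(0,\sigma^2I_2)}\,e^{-(\alpha-1)R|\zeta|/\sigma^2}.$$
Jensen's inequality and $\mathbb E|\zeta|\le\sqrt2\,\sigma$ finish the proof. ∎

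**Proof of Theorem 5.2.** Take $P=\mathcal N(0,(V/d)I_d)$, $Q=\delta_0$ and $\alpha=1+(d-1)\sigma^2/V$, with $d\to\infty$. For $t\ge\sigma^2$, a Gaussian integral gives
$$\mathtt S(t)=-\frac12\log\Big(1+\frac V{dt}\Big)-\frac{V}{2(d-1)\sigma^2}\log\Big(1-\frac{(d-1)\sigma^2}{dt}\Big),\qquad\mathtt F(t)=d\,\mathtt S(t).$$
At $t=\sigma^2$ we get $\mathtt S(\sigma^2)\sim V\log d/(2d\sigma^2)$, which proves the first two limits. At $t=3\tau^2$ we get $\mathtt F(t)\to-V/(6\tau^2)+V\log3/(4\tau^2)$. ∎

**Proof of Theorem 5.3.** For a unit vector $u$ and uniform $b\in\mathbb S^{d-1}$, the spherical cap bound [2, Lemma 2.2] gives $\Pr(|\langle u,b\rangle|>1/2)\le2e^{-d/8}$. By Fubini's theorem, some unit vector $b$ satisfies
$$\omega\{u:|\langle u,b\rangle|>1/2\}\le2e^{-d/8}.$$
Let $Q$ be uniform on the centered ball of radius $R/2$, and let $P=(1-\eta)Q+\eta\delta_{Rb}$.

All projections of $Q$ have the same continuous quantile function $g$, with range $[-R/2,R/2]$. Lemma F.1 gives
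$$\Delta_\infty^u\le R\,(|\langle u,b\rangle|-1/2)_++w_g(\eta).$$
The square of the first term has $\omega$-integral at most $R^2e^{-d/8}/2$. So the first claim holds for small enough $\eta$.

For $s>0$, we have $\Lambda_P(\rho sb)\ge\log\eta+\rho sR$ and $\Lambda_Q(sb)\le sR/2$. By Lemma 3.1,
$$\mathtt F(\sigma^2)\ge H_{\sigma^2}(sb)\ge\frac{\log\eta}\rho+\frac{sR}2-\frac{\sigma^2s^2}{2\alpha}.$$
Take $s=\alpha R/(2\sigma^2)$. ∎
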